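\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ba}{\mathbf{a}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Finite Free Probability in Several Variables: Strong Convergence, Asymptotic Expansion and Infinitesimal Distributions}
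\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the expected characteristic polynomial $\chi$ of an arbitrary noncommutative polynomial $P$, evaluated at $d\times d$ matrices of bounded norm that are conjugated by independent Haar unitaries. For sums and products $\chi$ is a finite free convolution. In general it may have no real roots, even when $P$ is self-adjoint.

We prove that $\chi$ has a complete expansion in powers of $1/d$, with an explicit non-vanishing leading term, wherever the resolvent of the corresponding free operator is bounded by a small power of $d$. For self-adjoint $P$ we show that all roots lie within $O(d^{-1/13})$ of the free spectrum, that their distances to the real line add up to $O(\log d)$, which is sharp, and that their distribution is within Wasserstein distance $O(\log^2 d/d)$ of the free one.

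Finally, for self-adjoint $P$ and inputs that converge in distribution, we compute the correction of order $1/d$ to the root distribution and show that it is the derivative of a bounded function.
\end{abstract}

\section{Introduction}

Finite free probability starts from an observation of Marcus, Spielman and Srivastava \cite{MSS}. If $A$ and $B$ are $d\times d$ Hermitian matrices and $U$ is a Haar unitary, then the expected characteristic polynomials of $A+UBU^*$ and $AUBU^*$ are given by two classical convolutions of polynomials, $\boxplus_d$ and $\boxtimes_d$. As $d$ grows, their roots are described by the free convolutions. For $\boxplus_d$ this goes back to \cite{Mar,AP}. For $\boxtimes_d$, with one non-negative factor, it is a theorem of Arizmendi, Garza-Vargas and Perales \cite{AGP}, who also arranged the corrections in $1/d$ into a genus expansion and related the first of them to second order freeness and to the Markov transform. Other proofs and extensions of these limit theorems appear in \cite{Fuj,JKM,AF}, and the first correction is studied further in \cite{APV}.

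Free probability is not limited to sums and products. Voiculescu's theorem \cite{Voi} describes the eigenvalue distribution of any self-adjoint polynomial in randomly rotated matrices, and the strong convergence theorem of Collins and Male \cite{CM} rules out outliers. Here we show that expected characteristic polynomials have the same scope. Particular cases, notably commutators and anticommutators, were treated in \cite{Mir,Cam,CMP}, but we know of no earlier result on the roots for a general polynomial.

There are two obstacles. First, real-rootedness is lost (see Example \ref{ex:projections}), so limits of moments or cumulants no longer determine where the roots are. Second, the determinant is a complex random variable of exponential size, and knowing the typical eigenvalues does not by itself exclude cancellations in its mean.

Throughout, $P$ is a noncommutative polynomial in $k$ finite tuples of variables and their adjoints, and $\bA_1,\dots,\bA_k$ are tuples of complex $d\times d$ matrices of norm at most $K$. With $U_1,\dots,U_k$ independent Haar unitaries, we put
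\[
\chi(z):=\EE\det\big(z-P(U_1\bA_1U_1^*,\dots,U_k\bA_kU_k^*)\big)=\prod_{i=1}^d(z-\lambda_i),
\qquad \mu_\chi:=\frac1d\sum_{i=1}^d\delta_{\lambda_i}.
\]
The \emph{free model} is the operator $p:=P(\ba_1,\dots,\ba_k)$, where $\ba_j$ is the copy of $\bA_j$ in the $j$-th factor of the free product of $k$ copies of $(M_d(\C),\frac1d\Tr)$. When $P$ is self-adjoint, $\mu_p$ denotes the distribution of $p$. In this introduction the constants $c,C>0$ depend only on $P$ and $K$.
\bigskip

\noindent\textbf{Location of the roots.} Our first result says that $\chi$ has no outliers.

\begin{theorem}[No outliers]\label{thm:outliers}
Every root $\lambda$ of $\chi$ either lies in $\spec(p)$ or satisfies $\|(\lambda-p)^{-1}\|\geq c\,d^{1/13}$. In particular, if $P$ is self-adjoint then every root lies within $Cd^{-1/13}$ of $\spec(p)$.
\end{theorem}

The exponent does not depend on $P$, and we have not tried to optimize it. In the self-adjoint case most roots are much closer to the real line. The next theorem measures how much of the real-rootedness of $\boxplus_d$ and $\boxtimes_d$ survives in several variables. We write $\mathcal W_1$ for the Wasserstein distance in $\C$.

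\begin{theorem}[Approximate real-rootedness]\label{thm:real}
If $P$ is self-adjoint and $d\geq2$, then
\[
\sum_{i=1}^d|\im\lambda_i|\leq C\log d\qquad\text{and}\qquad \mathcal W_1(\mu_\chi,\mu_p)\leq \frac{C\log^2d}{d}.
\]
The order $\log d$ in the first inequality cannot be improved in general.
\end{theorem}

When the inputs vary with $d$ we write $\chi_d$ and $p_d$. If each tuple converges in $*$-distribution, $p_\infty$ denotes $P$ evaluated at free copies of the limits.

\begin{corollary}[Weak and strong convergence]\label{cor:convergence}
Suppose that each tuple converges in $*$-distribution as $d\to\infty$, with norms at most $K$.
\begin{enumerate}[(i)]
\item If $P$ is self-adjoint, then $\mu_{\chi_d}$ converges weakly in $\C$ to $\mu_{p_\infty}$.
\item Let $P$ be arbitrary and suppose that each tuple converges strongly. Then any neighborhood of $\spec(p_\infty)$ contains all roots of $\chi_d$ for large $d$. If moreover $\spec(p_\infty)$ has zero area, then $\mu_{\chi_d}$ converges weakly to the Brown measure of $p_\infty$.
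\end{enumerate}
\end{corollary}

The choices $P=x_1+x_2$ and $P=x_1x_2x_1^*$ give the convergence of $\boxplus_d$ and $\boxtimes_d$ for uniformly bounded roots. The assumption on the area cannot be dropped, see Example \ref{ex:brown}.
\bigskip

\noindent\textbf{Expansion in powers of $1/d$.} These results come from an asymptotic formula for $\chi$ itself. To state it, linearize $z-p$ to an $m\times m$ matrix $T(z)$ whose entries are affine in the variables (Section \ref{sec:linearization}). Let $\E$ and $\E_j$ denote the trace and the conditional expectation onto the $j$-th factor, both applied entrywise. If $G:=\E[T(z)^{-1}]$ is invertible, define a linear map $\cS(z)$ on $M_m(\C)^k$ by
\begin{equation}\label{eq:Sintro}
\big(\cS(z)Z\big)_j:=\sum_{i\neq j}\E[X_jZ_iX_j],\qquad\text{where } X_j:=\E_j[T(z)^{-1}]\,G^{-1}-1.
\end{equation}
In Section \ref{sec:factorization} we define $\cS(z)$, up to conjugation, for every $z\notin\spec(p)$, and show that its spectral radius is less than $1$. This fixes the branch of the square root below. Let $\Delta$ be the Fuglede--Kadison determinant and put
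\[
r(z):=1+(1+|z|)\,\|(z-p)^{-1}\|.
\]

\begin{theorem}[Asymptotic expansion]\label{thm:expansion}
There are holomorphic functions $D,c_1,c_2,\dots$ on $\C\setminus\spec(p)$, with $|D(z)|=\Delta(z-p)^d$, such that for every $L\geq1$ and every $z$ with $r(z)\leq d^{1/13}$,
\[
\chi(z)=\frac{D(z)}{\sqrt{\det(1-\cS(z))}}\left(1+\sum_{\ell=1}^{L-1}\frac{c_\ell(z)}{d^\ell}+O\Big(\frac{r(z)^{12L}}{d^L}\Big)\right).
\]
The implied constant depends only on $P$, $K$ and $L$. The functions $\det(1-\cS)$ and $c_\ell$ depend on the matrices only through the $*$-distributions of the individual tuples, and not otherwise on $d$.
\end{theorem}

The determinant in this formula governs the fluctuation of order $1/d$ of the roots around the free model. When the $*$-distributions of the tuples do not change with $d$, this fluctuation is the infinitesimal distribution in the sense of \cite{AGP}. We write $G_\mu$ for the Cauchy transform of $\mu$.

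\begin{theorem}[Infinitesimal distributions]\label{thm:infinitesimal}
Let $P$ be self-adjoint, and suppose that each tuple converges in $*$-distribution, with norms at most $K$. Let $\cS_\infty(z)$ be the map associated to $p_\infty$. Then, locally uniformly on $\C\setminus\R$,
\[
d\big(G_{\mu_{\chi_d}}(z)-G_{\mu_{p_d}}(z)\big)\longrightarrow G_{inf}(z):=-\frac12\frac{\partial}{\partial z}\log\det(1-\cS_\infty(z)).
\]
Moreover, there is a bounded, compactly supported function $\xi:\R\to\R$ such that, for every $C^2$ function $f$ on the plane,
\[
d\left(\int f\,d\mu_{\chi_d}-\int f\,d\mu_{p_d}\right)\longrightarrow\int_\R \frac{\partial f}{\partial x}(x)\,\xi(x)\,dx.
\]
\end{theorem}

\begin{remark}[Relation to annular permutations]
We have $-\frac12\log\det(1-\cS)=\sum_{s\geq1}\frac1{2s}\Tr\cS^s$, and $\Tr\cS^s$ pairs the letters of two cyclically alternating words of length $s$ along the spokes of an annulus. This is the counterpart of the sum over annular permutations in \cite[Theorem 1.3]{AGP}. The function $\xi$ plays the role of the Rayleigh functions in their discussion of the Markov transform. Example \ref{ex:sum} compares the two formulas for $G_{inf}$.
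\end{remark}

The proof has two steps. We first write $\det T(z)$ as a deterministic factor times the determinant of a centered, non-backtracking expression. Such factorizations go back to Haagerup \cite{Haa} and Lehner \cite{Leh}, and are closely related to subordination \cite{Bia,BMS} and to the non-backtracking operators of \cite{BC}. The version proved here holds on the whole resolvent set. We then replace the Haar average by an integral in a number of variables independent of $d$. This is Zirnbauer's color-flavor transformation \cite{Zir}; see \cite{FK} for related formulas for characteristic polynomials. The main observation is that the free resolvent provides bases in which the modulus of the integrand has its global maximum at the free saddle point.

The closest asymptotic results that we know of are the strong Szeg\H{o} theorems of Jury, van Rensburg and Roman \cite{JRR}. They concern determinants of polynomials in Haar unitaries, and are obtained from concentration of measure and second order freeness.

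Section \ref{sec:preliminaries} collects the background. The factorization is constructed in Section \ref{sec:factorization}. In Section \ref{sec:expansion} we prove Theorem \ref{thm:expansion} and the results on the location of the roots. Section \ref{sec:infinitesimal} contains the proof of Theorem \ref{thm:infinitesimal} and the examples.

\section{Preliminaries}\label{sec:preliminaries}

We write $M_m$ for $M_m(\C)$ and identify a scalar matrix $Z$ with $Z\otimes1$. For $X\in M_m\otimes M_d$ and a $d\times d$ unitary $U$, we abbreviate $(1\otimes U)X(1\otimes U)^*$ to $UXU^*$.

\subsection{Free probability}\label{sec:free}

We refer to \cite{MS} for background. Let $(\M,\tau)$ be the free product of von Neumann algebras $\M_1,\dots,\M_k$ with faithful normal tracial states. As above, $\E$ is $\tau$ applied entrywise, and $\E_j$ is the trace-preserving conditional expectation onto $\M_j$ applied entrywise. Matrix algebras over $\M$ are finite. Hence an idempotent of trace zero vanishes, and the factors of an invertible product of square matrices are invertible.

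We have $L^2(\M)=\C1\oplus\HH_1\oplus\dots\oplus\HH_k$, where $\HH_j$ is the closed span of the alternating products of centered elements whose rightmost factor lies in $\M_j$. Let $q_0,q_1,\dots,q_k$ be the corresponding orthogonal projections, also applied entrywise. We will use two facts.
\begin{enumerate}
\item[(F1)] For $i\neq j$, left multiplication by $\M_i$ commutes with $q_j$. Left multiplication by $\M_j$ commutes with $q_0+q_j$.
\item[(F2)] If $y$ is a matrix over $\M$ with $q_jy=0$, then $\E_j[y]=\E[y]$ and $\E_j[y^*y]=\E[y^*y]$.
\end{enumerate}
The first holds because $\M_i\HH_j\subset\HH_j$ for $i\neq j$. The second holds because, for centered $a\in\M_j$, the entries of $ya$ lie in $\HH_j$, and so are orthogonal to $1$ and to the entries of $y$.

For invertible $Y\in M_m\otimes\M$ we put $\Delta(Y):=\exp\Tr\E[\log|Y|]$. This determinant is multiplicative and equals $1$ on unitriangular matrices. If $\M_j=M_d$ and $Y\in M_m\otimes\M_j$, then $\Delta(Y)^d=|\det Y|$. The Brown measure $\nu_Y$ of any $Y\in M_m\otimes\M$ is a probability measure on $\spec(Y)$ which satisfies, for $z\notin\spec(Y)$ and integers $s\geq1$,
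\begin{equation}\label{eq:brown}
\begin{gathered}
m\int\log|z-\lambda|\,d\nu_Y(\lambda)=\log\Delta(z-Y),\\
m\int\lambda^s\,d\nu_Y=\Tr\E[Y^s],\qquad m\int|\lambda|^{2s}\,d\nu_Y\leq\Tr\E[(Y^s)^*Y^s],
\end{gathered}
\end{equation}
see \cite{Bro}.

A sequence of tuples converges \emph{strongly} if the trace and the norm of every $*$-polynomial converge to those of a limit tuple in an algebra with a faithful trace. If each of $k$ tuples converges strongly, then their free copies converge strongly, jointly, to free copies of the limits \cite{Sko,Pis}.

\subsection{Linearization}\label{sec:linearization}

A \emph{pencil} is an element
\[
T=b-A_1-\dots-A_k,\qquad b\in M_m,\quad A_j\in M_m\otimes\M_j.
\]
If every $\M_j$ is $M_d$, we write $T^U:=b-\sum_jU_jA_jU_j^*\in M_m\otimes M_d$ for its random counterpart.

For a column $f$ and a row $g$ we have Higman's identity
\[
\begin{pmatrix}1&-f\\0&1\end{pmatrix}\begin{pmatrix}Y+fg&0\\0&1\end{pmatrix}\begin{pmatrix}1&0\\g&1\end{pmatrix}=\begin{pmatrix}Y&-f\\g&1\end{pmatrix}.
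\]
Starting from $z-P$, we use it repeatedly to split monomials of degree at least two. This gives an identity of matrices of noncommutative polynomials
\begin{equation}\label{eq:linearization}
T(z):=b_0+ze_{11}-A_1-\dots-A_k=E_+\big((z-P)\oplus1_{m-1}\big)E_-.
\end{equation}
Here $A_j$ is linear in the $j$-th tuple and its adjoints, and $E_+$, $E_-$ are upper and lower unitriangular and independent of $z$. Thus $\chi(z)=\EE\det T(z)^U$. In the free model, $T(z)$ is invertible exactly when $z\notin\spec(p)$, and then $\Delta(T(z))=\Delta(z-p)$.

\subsection{Averaging over the unitary group}

The following is a form of the fermionic color-flavor transformation \cite{Zir}. We include the short proof. Let $dZ$ be Lebesgue measure on $M_m$ and put
\[
\theta_d:=\pi^{-m^2}\prod_{i,j=1}^m(d+i+j-1).
\]

\begin{lemma}[Duality]\label{lem:duality}
Let $X\in M_m\otimes M_d$, and let $f$ be a linear combination of the minors, of all sizes including zero, of an $md\times md$ matrix. Then
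\[
\EE f(UXU^*)=\theta_d\int_{M_m}f(Z\otimes1)\,\frac{\det(1_{md}+Z^*X)}{\det(1_m+Z^*Z)^{d+2m}}\,dZ,
\]
and the factor multiplying $f(Z\otimes 1)$ has total integral $1/\theta_d$.
\end{lemma}

\begin{proof}
Let $\omega(Y)\in\bigwedge^{md}(\C^{2m}\otimes\C^d)$ be the wedge product of the columns of $\binom1Y$. Its coordinates are, up to sign, the minors of $Y$, and $\langle\omega(Y),\omega(Y')\rangle=\det(1+Y'^*Y)$. The group $U(d)$ acts by $U\cdot\omega(Y)=(\det U)^m\omega(UYU^*)$. Hence $\EE\,\omega(UXU^*)$ is the orthogonal projection of $\omega(X)$ onto the subspace $\mathcal V$ on which $U(d)$ acts by $\det^m$. By skew Howe duality \cite{How}, $\mathcal V$ is the irreducible $U(2m)$-module of highest weight $(d^m,0^m)$.

The vector $\omega(Z\otimes1)$ lies in $\mathcal V$ and has squared norm $\det(1+Z^*Z)^d$. The group $U(2m)$ permutes the lines spanned by these vectors through its action on the Grassmannian of $m$-planes in $\C^{2m}$, whose invariant measure is $\det(1+Z^*Z)^{-2m}dZ$. By Schur's lemma, the average of the projections onto these lines is the projection onto $\mathcal V$ divided by $\dim\mathcal V$. This proves the formula, with a constant proportional to $\dim\mathcal V=\prod_{i,j=1}^m\frac{d+i+j-1}{i+j-1}$. Taking $X=0$ and $f=1$ shows that the constant is asymptotic to $(d/\pi)^{m^2}$, so it equals $\theta_d$. The last assertion is the case $f=1$.
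\end{proof}

\section{Centered factorization of a pencil}\label{sec:factorization}

In this section the algebras $\M_j$ are arbitrary and $T=b-\sum_jA_j$ is an invertible pencil.

\subsection{The factorization}

Let $V=V_1\oplus\dots\oplus V_k$, where $V_j=\C^m\oplus\C^m$, and let $\iota_j$ be the orthogonal projection onto $V_j$. Put $\Gamma_j:=\binom1{A_j}$ and $\Gamma:=\diag(\Gamma_1,\dots,\Gamma_k)$. Define a scalar map $\Lambda:V\to\C^{km}$ by
\[
\Lambda\big((u_1,v_1),\dots,(u_k,v_k)\big):=\Big(bu_1-\sum_jv_j,\ u_2-u_1,\ \dots,\ u_k-u_1\Big).
\]
Up to unitriangular factors, $\Lambda\Gamma$ equals $T\oplus1$. So we may define
\[
\Pi:=\Gamma(\Lambda\Gamma)^{-1}\Lambda,\qquad \sigma:=\E[\Pi],\qquad \Pi_j:=\E_j[\iota_j\Pi\iota_j],\qquad\sigma_j:=\iota_j\sigma\iota_j,
\]
and we regard the last two as operators on $V_j$. Note that
\begin{equation}\label{eq:Pinorm}
1\leq\|\Pi\|\leq C(1+\|T^{-1}\|),
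\end{equation}
where $C$ depends only on $k$ and on bounds for $\|b\|$ and the $\|A_j\|$. Clearly $\Pi\Gamma=\Gamma$ and $\Lambda\Pi=\Lambda$. Since $\Lambda$ is scalar, we also get $\Lambda\sigma=\Lambda$, and hence $\Pi\sigma=\Pi$.

\begin{lemma}\label{lem:idempotent}
Each $\sigma_j$ is an idempotent of rank $m$, and $\iota_j\sigma$ takes values in its range. Moreover, for $w$ in the range and $w'\in V_j$ in the kernel of $\sigma_j$,
\begin{equation}\label{eq:branches}
\Pi w=w+q_j\Pi w\qquad\text{and}\qquad q_j\Pi w'=0.
\end{equation}
\end{lemma}

\begin{proof}
Let $v\in V$, viewed in $V\otimes L^2(\M)$. By (F1), the operator $q_j+\iota_jq_0$ preserves the range of $\Gamma$. Applying it to $\Pi v$, we find that $q_j\Pi v+\iota_j\sigma v$ is fixed by $\Pi$. On the other hand $\Lambda q_j\Pi v=q_j\Lambda v=0$, so $\Pi$ annihilates $q_j\Pi v$. Therefore
\begin{equation}\label{eq:key}
\Pi\iota_j\sigma v=\iota_j\sigma v+q_j\Pi v.
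\end{equation}
Applying $\E$ gives $\sigma\iota_j\sigma=\iota_j\sigma$. Thus $\sigma_j$ is idempotent and $\iota_j\sigma$ takes values in its range. Taking $v=w$ and $v=w'$ in \eqref{eq:key} gives \eqref{eq:branches}.

Finally, let $B_j$ be $\E_j$ applied to the $j$-th diagonal block of $(\Lambda\Gamma)^{-1}\Lambda$. Then $\Pi_j=\Gamma_jB_j$ and $B_j\Gamma_j=1$. So $\Pi_j$ is an idempotent with the same range as $\Gamma_j$, and $\Tr\sigma_j=\Tr\E[B_j\Gamma_j]=m$.
\end{proof}

Choose scalar matrices $w_j$ and $w_j'$ whose $m$ columns are bases of the range and of the kernel of $\sigma_j$ in $V_j$. Put $w:=(w_1,\dots,w_k)$.

\begin{proposition}[Centered factorization]\label{prop:factorization}
There are $X_j,Y_j\in M_m\otimes\M_j$ and $N_{ij}\in M_m$ such that
\begin{equation}\label{eq:data}
\Pi_jw_j=w_j+w_j'X_j,\qquad\Gamma_j=(w_j+w_j'X_j)Y_j,\qquad\sigma w_j'=-\sum_iw_iN_{ij}.
\end{equation}
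They satisfy $\E[X_j]=0$ and $N_{jj}=0$. With $X:=\diag(X_j)$, $Y:=\diag(Y_j)$ and $N:=(N_{ij})$, we have
\begin{equation}\label{eq:factorization}
\Lambda\Gamma=(\Lambda w)(1-NX)Y,
\end{equation}
and all three factors are invertible. If every $\M_j$ is $M_d$, then for all unitaries $U_1,\dots,U_k$,
\begin{equation}\label{eq:detfactorization}
\det T^U=D\cdot\det\big(1-N\diag(U_jX_jU_j^*)\big),\qquad D:=\det(\Lambda w)^d\prod_j\det Y_j.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:branches} and (F2), $\Pi_jw_j'=\sigma_jw_j'=0$. So in the basis $(w_j,w_j')$ we can write
\[
\Pi_j=\begin{pmatrix}e&0\\X_j&0\end{pmatrix},\qquad\E[\Pi_j]=\sigma_j=\begin{pmatrix}1&0\\0&0\end{pmatrix}.
\]
Here $1-e$ is an idempotent of trace zero, so $e=1$. This gives the first identity in \eqref{eq:data}, together with $\E[X_j]=0$. The second follows from $\Gamma_j=\Pi_j\Gamma_j$. The third follows from Lemma \ref{lem:idempotent}, and $N_{jj}=0$ because $\sigma_jw_j'=0$.

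Since $\Lambda w_j'=\Lambda\sigma w_j'=-\sum_i\Lambda w_iN_{ij}$, we obtain \eqref{eq:factorization}. The second identity in \eqref{eq:data} involves only $\M_j$, and remains true after conjugation by $U_j$. The same computation therefore gives \eqref{eq:detfactorization}.
\end{proof}

We identify $Z\in M_m^k$ with $\diag(Z_1,\dots,Z_k)$, write $|Z|$ for its Hilbert--Schmidt norm, and define
\begin{equation}\label{eq:S}
(\cS Z)_j:=\sum_{i}\E[X_jN_{ji}Z_iN_{ij}X_j].
\end{equation}

\begin{remark}[Change of bases]\label{rem:bases}
Changing $w_j$ and $w_j'$ replaces $(X,N)$ by $(\beta X\alpha^{-1},\alpha N\beta^{-1})$, where $\alpha$ and $\beta$ are scalar and block diagonal. This leaves $D$ unchanged and conjugates $\cS$ by $Z\mapsto\beta Z\alpha^{-1}$. If $\sigma_j$ is perturbed to a nearby idempotent $\tilde\sigma_j$, we may use the bases $\tilde\sigma_jw_j$ and $(1-\tilde\sigma_j)w_j'$. In particular, $D$ and $\det(1-\cS)$ are holomorphic in $b$.

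Replacing $T$ by $gT$, with $g\in M_m$ invertible, conjugates $\Pi$ by the map that acts as $1\oplus g$ on each $V_j$. With the corresponding bases $X$ and $N$ do not change, and $D$ is multiplied by $(\det g)^d$.
\end{remark}

\begin{remark}[An explicit choice]
Suppose that $G=\E[T^{-1}]$ is invertible, and let $e_j=\binom01$ in $V_j$. Then $\Pi_je_j=-\Gamma_j\E_j[T^{-1}]$. We can take $w_j=-\sigma_je_jG^{-1}$ and $w_j'=(1-\sigma_j)e_jG^{-1}$, both of which have upper block $1$. The upper block of $\Pi_jw_j=-\Pi_je_jG^{-1}$ gives $1+X_j=\E_j[T^{-1}]G^{-1}$. The relation $\Lambda(w_j'+\sum_iw_iN_{ij})=0$ gives $N_{ij}=1$ for $i\neq j$. So \eqref{eq:S} agrees with \eqref{eq:Sintro}.
\end{remark}

\subsection{Balanced bases}

The next lemma turns a bound on the free resolvent into a contraction estimate.

\begin{lemma}[Balanced bases]\label{lem:balanced}
Let $\rho\geq\|\Pi\|$. The bases can be chosen so that, for every $j$,
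\begin{equation}\label{eq:balanced}
(N^*N)_{jj}\leq1,\qquad\E[X_j^*X_j]\leq1-\rho^{-2},\qquad\|X_j\|\leq2\rho.
\end{equation}
In these bases $|\cS Z|\leq(1-\rho^{-2})|Z|$ for all $Z\in M_m^k$.
\end{lemma}

\begin{proof}
Start with $w_j$ having orthonormal columns. Put
\[
y_j:=(1-\Pi)w_j',\qquad g_j:=\E[y_j^*y_j],\qquad h_j:=\E[(\Pi w_j)^*\Pi w_j]\leq\rho^2.
\]
By \eqref{eq:branches} we have $q_jy_j=0$. Since $\Pi$ fixes $w_j+w_j'X_j$, we also have $\Pi w_j=w_j+y_jX_j$. Thus (F2) gives
\[
h_j=1+\E[X_j^*g_jX_j],\qquad X_j^*g_jX_j=\E_j\big[(\Pi w_j-w_j)^*(\Pi w_j-w_j)\big]\leq4\rho^2.
\]
Next, $\Pi\sigma=\Pi$ gives $y_j=w_j'+\sum_{i\neq j}\Pi w_iN_{ij}$. These $k$ terms are mutually orthogonal: by \eqref{eq:branches}, their constant parts lie in different $V_i$ and their other parts lie in different $\HH_i$. Therefore
\[
g_j=w_j'^*w_j'+\sum_iN_{ij}^*h_iN_{ij},
\]
and in particular $g_j$ is positive definite. Now change bases with $\alpha=\diag(h_j^{1/2})$ and $\beta=\diag(g_j^{1/2})$. Since $1\leq h_j\leq\rho^2$, the last two displays become \eqref{eq:balanced}.

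For the final claim, consider the symmetric bilinear forms
\[
\mathsf a(Z,Z'):=\Tr(NZNZ'),\qquad\mathsf b(Z,Z'):=\Tr\E[XZXZ']
\]
on $M_m^k$. By the Cauchy--Schwarz inequality and \eqref{eq:balanced},
\begin{equation}\label{eq:forms}
|\mathsf a(Z,Z')|\leq|Z||Z'|,\qquad|\mathsf b(Z,Z')|\leq(1-\rho^{-2})|Z||Z'|.
\end{equation}
The map $\cS$ is the product of the two operators that represent $\mathsf b$ and $\mathsf a$ with respect to the pairing $\Tr(ZZ')$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:FK}
If every $\M_j$ is $M_d$, then $|D|=\Delta(T)^d$.
\end{lemma}

\begin{proof}
By \eqref{eq:factorization} it suffices to show that $\Delta(1-NX)=1$. Use balanced bases. For $s\geq1$, the entries in the $j$-th block column of $(NX)^s$ are sums of alternating products of centered elements ending in $\M_j$. Hence $\Tr\E[(NX)^s]=0$, and $H_s:=\E[((NX)^s)^*(NX)^s]$ is block diagonal. By (F2),
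\[
(H_s)_{jj}=\E[X_j^*(N^*H_{s-1}N)_{jj}X_j],\qquad H_0=1,
\]
so $H_s\leq(1-\rho^{-2})^s$. Now \eqref{eq:brown} shows that $\nu_{NX}$ is supported in a disc of radius less than $1$, and that $\int\lambda^sd\nu_{NX}=0$ for $s\geq1$. Thus $\int\log|1-\lambda|\,d\nu_{NX}=0$.
\end{proof}

\section{Asymptotic expansion and location of the roots}\label{sec:expansion}

\subsection{Expected determinants of pencils}

We now take $\M_j=M_d$ and put $n:=km^2$.

\begin{theorem}[Pencils]\label{thm:pencils}
Let $T$ be an invertible pencil and let $\rho\geq\|\Pi\|$. Then
\begin{equation}\label{eq:upper}
|\EE\det T^U|\leq C\min(d,\rho^2)^n\,\Delta(T)^d,
\end{equation}
where $C$ depends only on $k$ and $m$. If moreover $\rho\leq C_0d^{1/13}$, then for every $L\geq1$,
\begin{equation}\label{eq:pencilexpansion}
\EE\det T^U=\frac{D}{\sqrt{\det(1-\cS)}}\left(1+\sum_{\ell=1}^{L-1}\frac{c_\ell}{d^\ell}+O\Big(\frac{\rho^{12L}}{d^L}\Big)\right),
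\end{equation}
with an implied constant depending only on $k$, $m$, $L$ and $C_0$. The numbers $c_\ell$ are determined by $N$ and by the joint moments of the entries of each $X_j$. They do not depend on the bases and are holomorphic in $b$.
\end{theorem}

\begin{proof}
Use balanced bases. Applying Lemma \ref{lem:duality} to each $U_j$ in \eqref{eq:detfactorization}, we get
\[
\EE\det T^U=D\,\theta_d^k\int_{M_m^k}\Psi(Z)\,dZ,
\]
where, with $J(Z):=\det(1+Z^*Z)^{-2m}$,
\[
\Psi(Z):=J(Z)\,\frac{\det(1_{km}-NZ)^d\ \prod_j\det(1_{md}+X_jZ_j^*)}{\det(1_{km}+Z^*Z)^d}.
\]
Note that $J$ is integrable.
\medskip

\emph{Step 1: A global bound.} Since $N_{jj}=0$, the $j$-th diagonal block of $(1-NZ)^*(1-NZ)$ is $1+Z_j^*(N^*N)_{jj}Z_j$. Fischer's inequality and \eqref{eq:balanced} give
\[
|\det(1-NZ)|^2\leq\det(1+Z^*Z).
\]
For positive semidefinite $H\in M_m\otimes M_d$ we have $\det H\leq\det(\E[H])^d$, because $\E[H]\otimes1$ is the Haar average of $UHU^*$ and $\log\det$ is concave. Since $\E[X_j]=0$, this gives
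\[
|\det(1+X_jZ_j^*)|^2\leq\det\big(1+Z_j\E[X_j^*X_j]Z_j^*\big)^d\leq\det\big(1+(1-\rho^{-2})Z_j^*Z_j\big)^d.
\]
With $s$ running over the singular values of $Z$, we conclude that
\begin{equation}\label{eq:global}
|\Psi(Z)|\leq J(Z)\prod_s\Big(1-\frac{\rho^{-2}s^2}{1+s^2}\Big)^{d/2}\leq J(Z)\exp\Big(-\frac{d}{4\rho^2}\min(|Z|^2,1)\Big).
\end{equation}
Therefore $\int|\Psi|\leq C\min(1,\rho^2/d)^n$. Since $\theta_d^k\leq Cd^n$, Lemma \ref{lem:FK} yields \eqref{eq:upper}.
\medskip

\emph{Step 2: The Gaussian term.} For $|Z|\leq c/\rho$ we may expand the logarithms of the determinants. The linear terms vanish, because $N_{jj}=0$ and $\E[X_j]=0$. We obtain
\[
\Psi(Z)=J(Z)\exp\Big(-d\,Q(Z)+d\sum_{s\geq3}\phi_s(Z)\Big),
\]
where
\begin{align*}
Q(Z)&:=|Z|^2+\tfrac12\mathsf a(Z,Z)+\tfrac12\mathsf b(Z^*,Z^*),\\
\sum_{s\geq3}\phi_s(Z)&:=-\sum_{s\geq3}\frac{\Tr(NZ)^s+\Tr\E[(-XZ^*)^s]}{s}+\sum_{s\geq2}\frac{\Tr(-Z^*Z)^s}{s}.
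\end{align*}
Here $\phi_s$ denotes the homogeneous part of degree $s$, so that $|\phi_s(Z)|\leq(C\rho|Z|)^s$.

By \eqref{eq:forms}, $\re Q(Z)\geq|Z|^2/(2\rho^2)$. The Gaussian integral formula gives
\[
\pi^{-n}\int e^{-Q(W)}\,dW=\det(1-\cS)^{-1/2},
\]
where the branch is fixed by scaling $\mathsf a$ and $\mathsf b$ down to zero. The modulus of this number is at least $2^{-n/2}$.

Write $\langle\,\cdot\,\rangle$ for the normalized integral against $e^{-Q}$. In real coordinates, its covariance is the inverse of a complex symmetric matrix whose real part is at least $\rho^{-2}$. So the covariance has norm at most $\rho^2$.
\medskip

\emph{Step 3: The remainder.} Assume that $\rho\leq C_0d^{1/13}$, and put $\delta:=\rho^{12}/d$. Then $\delta\leq Cd^{-1/13}$ and $\delta\rho\leq C$. For $\varepsilon=d^{-1/2}$ we have $\Psi(\varepsilon W)=e^{-Q(W)}\Phi(\varepsilon,W)$ in the range of Step 2, where
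\[
\Phi(\varepsilon,W):=\det(1+\varepsilon^2W^*W)^{-2m}\exp\Big(\sum_{s\geq3}\varepsilon^{s-2}\phi_s(W)\Big)=\sum_{s\geq0}\varepsilon^s\Phi_s(W).
\]
Let $B(W):=C_1\rho^3(1+|W|)^3$, with $C_1$ large. As a function of a complex variable $\varepsilon$, $\Phi$ is holomorphic and bounded by $C$ on the disc $|\varepsilon|\leq2/B(W)$. By Cauchy's estimates, $|\Phi_s|\leq CB^s$. So $\Phi_s$ is a polynomial of degree at most $3s$ with coefficients $O(\rho^{3s})$. It has the parity of $s$, and Wick's formula gives
\[
\langle\Phi_{2\ell+1}\rangle=0,\qquad\langle\Phi_{2\ell}\rangle=O(\rho^{12\ell}).
\]

Put $L':=L+2n$ and $\Omega:=\{W:B(W)\leq\sqrt d\}$. On $\Omega$, dropping the terms with $s\geq2L'$ changes $\Phi$ by at most $CB^{2L'}d^{-L'}$. The integral of this error against $|e^{-Q}|$ is $O(\delta^{L'}\rho^{2n})=O(\delta^L)$.

Outside $\Omega$ we have $|W|/\rho\geq c\delta^{-1/6}-1\geq c\,d^{1/78}-1$. By \eqref{eq:global}, the integral of $|\Psi(\varepsilon W)|$ over this region is $O(d^n\exp(-cd^{1/39}))$. The integrals of the retained terms $e^{-Q}\Phi_s$ over this region also decay faster than any power of $d$. Since $\delta\geq1/d$, we conclude that
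\[
\Big(\frac d\pi\Big)^n\int\Psi(Z)\,dZ=\det(1-\cS)^{-1/2}\Big(\sum_{\ell=0}^{L-1}\frac{\langle\Phi_{2\ell}\rangle}{d^\ell}+O(\delta^L)\Big).
\]
Multiplying by $\theta_d^k(\pi/d)^n=\prod_{i,j}\big(1+\frac{i+j-1}d\big)^k$ gives \eqref{eq:pencilexpansion} and defines the $c_\ell$.

In Wick's formula $W$ and $W^*$ are independent variables, and a change of bases is compensated by the substitution $(W,W^*)\mapsto(\beta W\alpha^{-1},\alpha W^*\beta^{-1})$. Hence $\langle\Phi_{2\ell}\rangle$ is given in any bases by the same rational function of $N$ and the moments of the $X_j$, with denominator a power of $\det(1-\cS)$. Holomorphy now follows from Remark \ref{rem:bases}.
\end{proof}

\begin{remark}[Amalgamation]
Lemma \ref{lem:duality}, applied directly to the $A_j$, shows that the polynomial $b\mapsto\EE\det T^U$ on $M_m$ depends only on the polynomials $b\mapsto\det(b-A_j)$. For $m=1$ this operation is $\boxplus_d$. Theorem \ref{thm:pencils} identifies it as a finite version of the free convolution with amalgamation over $M_m$. An extension in this direction was suggested in \cite{Mar}.
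\end{remark}

\subsection{Roots of expected characteristic polynomials}

\begin{proof}[Proof of Theorem \ref{thm:expansion}]
Let $D(z)$, $\cS(z)$ and $c_\ell(z)$ be the quantities attached to the pencil \eqref{eq:linearization}. Put $g:=\diag((1+|z|)^{-1},1,\dots,1)$. The coefficients of $gT(z)$ are bounded uniformly in $z$. Since $E_+$ is upper unitriangular, \eqref{eq:linearization} also gives $\|(gT(z))^{-1}\|\leq Cr(z)$. By \eqref{eq:Pinorm}, we can apply Theorem \ref{thm:pencils} to $gT(z)$ with $\rho=Cr(z)$. The expansion then follows from Remark \ref{rem:bases} and Lemma \ref{lem:FK}.

The construction of $X$ and $N$ takes place in the von Neumann algebra generated by $\ba_1,\dots,\ba_k$. This algebra and its trace are determined by the $*$-distributions of the tuples, which proves the last claim.
\end{proof}

The same argument, applied to \eqref{eq:upper} and Lemma \ref{lem:balanced}, shows that for all $z\notin\spec(p)$,
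\begin{equation}\label{eq:chibounds}
|\chi(z)|\leq C\min(d,r(z)^2)^n\Delta(z-p)^d,\qquad c\,r(z)^{-2n}\leq|\det(1-\cS(z))|\leq2^n.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:outliers}]
Take $L=1$ in Theorem \ref{thm:expansion}. If $r(z)\leq d^{1/13}$, the error term is $O(d^{-1/13})$. So there is $d_0=d_0(P,K)$ such that, for $d\geq d_0$, every root satisfies $r(\lambda)>d^{1/13}\geq3$, with the convention that $r=\infty$ on $\spec(p)$. Since $r(z)\leq3$ for $|z|\geq2\|p\|+1$, the roots are bounded by a constant, and the claim follows.

For $d<d_0$ the coefficients of $\chi$, and hence its roots, are bounded by a constant. It then suffices to use $\|(\lambda-p)^{-1}\|\geq\|\lambda-p\|^{-1}$.
\end{proof}

By this proof we may fix $R=R(P,K)$ such that $\spec(p)$ and all the roots lie in $\{|z|<R/2\}$. For self-adjoint $P$, we compare the two logarithmic potentials through
\[
u(z):=\log|\chi(z)|-d\int\log|z-t|\,d\mu_p(t).
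\]

\begin{lemma}\label{lem:potential}
Let $P$ be self-adjoint and $d\geq2$. Then $|u(z)|\leq C/|z|$ for $|z|\geq2R$. Moreover, for real $\eta\neq0$,
\[
\sum_i|\im\lambda_i|\leq C\log d\qquad\text{and}\qquad\int_{-2R}^{2R}|u(x+i\eta)|\,dx\leq C\log\Big(2+\frac1{|\eta|}\Big).
\]
\end{lemma}

\begin{proof}
Since $r(x+i\eta)\leq C(1+1/|\eta|)$, the first bound in \eqref{eq:chibounds} gives
\begin{equation}\label{eq:uupper}
u(x+i\eta)\leq C\log\big(2+\min(d,1/|\eta|)\big).
\end{equation}
Letting $\eta\to0$, we get $u\leq C\log d$ almost everywhere on $\R$.

For $|z|\geq R$, $u$ is the real part of a holomorphic function of $1/z$ that vanishes at infinity, and $u\leq C$ by \eqref{eq:chibounds}. The Borel--Carath\'eodory inequality then shows that $u(z)=\re(a/z)+O(|z|^{-2})$ for $|z|\geq2R$, with $a=O(1)$. This proves the first claim. As $\chi$ has real coefficients, $a$ is real.

For fixed $\lambda\in\C$ and $t\to\infty$ we have $\int_{-t}^t\log|x-\lambda|\,dx=2t\log t-2t+\pi|\im\lambda|+o(1)$. Hence, for every real $\eta$,
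\begin{equation}\label{eq:jensen}
\lim_{t\to\infty}\int_{-t}^tu(x+i\eta)\,dx=\pi\sum_i\big(|\im\lambda_i-\eta|-|\eta|\big).
\end{equation}
The right-hand side is non-negative, since $\sum_i\im\lambda_i=0$. The range $|x|\geq2R$ contributes $O(1)$ to the left-hand side, because $\re(a/z)$ is odd in $x$. Taking $\eta=0$ and using the upper bound on $u$ gives the second claim. For $\eta\neq0$ we get $\int_{-2R}^{2R}u(x+i\eta)\,dx\geq-C$, which together with \eqref{eq:uupper} gives the third.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:real}]
The first inequality is contained in Lemma \ref{lem:potential}, and its sharpness is shown in Example \ref{ex:projections}.

Let $\mu_0$ be the empirical distribution of the numbers $\re\lambda_i$, so that $\mathcal W_1(\mu_\chi,\mu_0)\leq C\log d/d$. Put $\psi(t):=d\cdot(\mu_0-\mu_p)((-\infty,t])$. This function is supported in $[-R,R]$ and bounded by $d$, and $\mathcal W_1(\mu_0,\mu_p)=\|\psi\|_1/d$.

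Define $u_0$ like $u$, with each $\lambda_i$ replaced by its real part. On the real line, integration by parts gives $u_0=\pi\mathsf H\psi$, where $\mathsf H$ is the Hilbert transform. Thus $\psi=-\pi^{-1}\mathsf Hu_0$. On $\R$ we also have $u-u_0\geq0$ and $\int(u-u_0)\,dx=\pi\sum_i|\im\lambda_i|$. Moreover $\int_{-2R}^{2R}|u|\,dx\leq C\log d$, by the case $\eta=0$ of the last argument in Lemma \ref{lem:potential}. Therefore
\[
u_0=u\,\mathbf 1_{\{|x|>2R\}}+v,\qquad\text{with }\|v\|_1\leq C\log d.
\]
The Hilbert transform of the first term is bounded by $C$ on $[-R,R]$. By the weak type $(1,1)$ inequality for $\mathsf H$, the set $\{|\psi|>s\}$ has measure at most $C\log d/s$ for $s\geq1$. Integrating over $1\leq s\leq d$ gives $\|\psi\|_1\leq C\log^2d$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:convergence}]
The $*$-moments of $p_d$ converge to those of $p_\infty$, so (i) follows from Theorem \ref{thm:real}.

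In the setting of (ii), $p_d$ converges strongly to $p_\infty$. Hence on each compact subset of $\C\setminus\spec(p_\infty)$, the resolvents of $p_d$ exist and are uniformly bounded for large $d$. The roots are bounded, so Theorem \ref{thm:outliers} gives the first claim. By Theorem \ref{thm:expansion} and \eqref{eq:chibounds}, we also have
\[
\frac1d\log|\chi_d(z)|\longrightarrow\log\Delta(z-p_\infty)\qquad\text{for }z\notin\spec(p_\infty).
\]
If the spectrum has zero area, then any weak limit point of $\mu_{\chi_d}$ has the same logarithmic potential as the Brown measure almost everywhere. So the two measures coincide.
\end{proof}

\section{Infinitesimal distributions and examples}\label{sec:infinitesimal}

\subsection{The infinitesimal distribution}

\begin{proof}[Proof of Theorem \ref{thm:infinitesimal}]
Fix $z\in\C\setminus[-R,R]$. The pencils $T(z)$ and their inverses are bounded uniformly in $d\leq\infty$. Writing $T^{-1}=(T^*T)^{-1}T^*$, we see that $\Pi$ can be approximated in norm by matrices of fixed $*$-polynomials, uniformly in $d\leq\infty$. The image of a $*$-polynomial under $\E_j$ is a $*$-polynomial in the $j$-th tuple, whose coefficients are polynomials in the $*$-moments of the tuples. It follows that $\sigma$ and the joint moments of the entries of $\Pi_j$ converge as $d\to\infty$. Choosing bases as in Remark \ref{rem:bases}, we get
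\[
\det(1-\cS_d(z))\longrightarrow\det(1-\cS_\infty(z)).
\]

Let $u_d$ be the function $u$ of Section \ref{sec:expansion}. It is harmonic near any given compact subset of $\C\setminus[-R,R]$ once $d$ is large. By Theorem \ref{thm:expansion} and \eqref{eq:chibounds}, it is uniformly bounded there and converges pointwise to
\[
u_\infty:=-\tfrac12\log|\det(1-\cS_\infty)|.
\]
The convergence is therefore locally uniform, together with all derivatives. Since $2\partial_zu_d=d(G_{\mu_{\chi_d}}-G_{\mu_{p_d}})$, the first claim follows.

By Lemma \ref{lem:potential}, $u_\infty=\re h$ for a function $h$ that is holomorphic on $\C\setminus[-R,R]$ and vanishes at infinity. Since $u_\infty(\bar z)=u_\infty(z)$, the function $h$ is real on the real axis. On the upper half-plane, $h$ differs by a constant from $-\frac12\Tr\log(1-\cS_\infty)$. The imaginary part of the latter is bounded by $\pi n/4$, because the eigenvalues of $\cS_\infty$ lie in the open unit disc. So $\im h$ is the Poisson integral of a bounded function $\pi\xi$ supported in $[-R,R]$, and
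\[
h(z)=\int\frac{\xi(t)}{t-z}\,dt.
\]

The integral bound in Lemma \ref{lem:potential} is integrable in $\eta$ near $0$ and uniform in $d$. Hence $u_d\to u_\infty$ in $L^1_{loc}(\C)$. We may assume that $f$ has compact support. Writing $dA$ for area measure, we then have
\[
d\int f\,d(\mu_{\chi_d}-\mu_{p_d})=\frac1{2\pi}\int u_d\,\nabla^2f\,dA\longrightarrow\frac1{2\pi}\int\re h\ \nabla^2f\,dA=\int\frac{\partial f}{\partial x}(t)\,\xi(t)\,dt,
\]
where the last equality uses $\re\frac1{t-z}=\partial_t\log|z-t|$.
\end{proof}

\subsection{Examples}

\begin{example}[Sums]\label{ex:sum}
Let $P=x_1+x_2$, with Hermitian inputs whose distributions converge to $\mu_1$ and $\mu_2$. Let $F_1$, $F_2$ and $F$ be the reciprocal Cauchy transforms of $\mu_1$, $\mu_2$ and $\mu_1\boxplus\mu_2$. Let $\omega_1,\omega_2$ be the subordination functions, so that $F=F_j(\omega_j)=\omega_1+\omega_2-z$. Here $m=1$, and $\E_j[T^{-1}]=(\omega_j-a_j)^{-1}$ by \cite{Bia}. Hence $\E[X_j^2]=F_j'(\omega_j)-1$, and
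\[
\det(1-\cS_\infty)=1-\big(F_1'(\omega_1)-1\big)\big(F_2'(\omega_2)-1\big)=\frac{F_1'(\omega_1)F_2'(\omega_2)}{F'}.
\]
Theorem \ref{thm:infinitesimal} now gives
\[
G_{inf}=\frac{F''}{2F'}-\omega_1'\frac{F_1''(\omega_1)}{2F_1'(\omega_1)}-\omega_2'\frac{F_2''(\omega_2)}{2F_2'(\omega_2)}.
\]
The first term is the expression found in \cite{AGP} for polynomials with prescribed finite free cumulants. The other two appear because here it is the root distributions of the inputs that are prescribed. Compare \cite{APV}.
\end{example}

\begin{example}[Two projections]\label{ex:projections}
Let $d=2l$ and $P=(x_1-x_2)^2$, and let both inputs be orthogonal projections of rank $l$. The eigenvalues of the random matrix are the squared sines $t_1,\dots,t_l$ of the principal angles, each counted twice. Their joint density on $[0,1]^l$ is proportional to $\prod_{i<j}(t_i-t_j)^2$, see \cite{Col}. Heine's formula for the Christoffel--Darboux kernel then gives
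\[
\chi(z)=\EE\prod_{i=1}^l(z-t_i)^2=\frac{\sum_{j=0}^l(2j+1)\,\mathrm P_j(2z-1)^2}{(2l+1)\binom{2l}l^2},
\]
where $\mathrm P_j$ is the $j$-th Legendre polynomial. In particular, $\chi$ has no real roots.

The measure $\mu_p$ is the arcsine law on $[0,1]$. Writing $2x-1=(\zeta+\zeta^{-1})/2$ with $|\zeta|\geq1$, its logarithmic potential at $x$ is $\log(|\zeta|/4)$. On $[0,1]$ the numerator above is at least $cl$, by the standard bound for the Christoffel function, and the denominator is at most $16^l$. So $u\geq\log(cl)$ there. For real $x\notin[0,1]$, the expansion
\[
\mathrm P_l(2x-1)=4^{-l}\sum_{j=0}^l\binom{2j}j\binom{2l-2j}{l-j}\zeta^{l-2j}
\]
gives $|\mathrm P_l(2x-1)|\geq\binom{2l}l(|\zeta|/4)^l$, and so $u(x)\geq0$. By \eqref{eq:jensen} with $\eta=0$,
\[
\sum_i|\im\lambda_i|\geq\frac1\pi\log d-C.
\]
This proves the sharpness asserted in Theorem \ref{thm:real}.
\end{example}

\begin{example}[A spectrum of positive area]\label{ex:brown}
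Let $P=x_1+x_2$, and let both inputs be the cyclic shift on $\C^d$, which converges strongly to a Haar unitary. Then $\chi_d=(z^d-1)\boxplus_d(z^d-1)=z^d-2$, whose roots equidistribute on the unit circle. The Brown measure of a sum of two free Haar unitaries has the whole disc of radius $\sqrt2$ as its support \cite{HL}. So there are no outliers, in agreement with Corollary \ref{cor:convergence}, but the roots do not follow the Brown measure.
\end{example}

\begin{thebibliography}{AGP23}

\bibitem[AF26]{AF} O.~Arizmendi and K.~Fujie. An analytic approach to the finite $R$-transform. arXiv:2605.02093, 2026.

\bibitem[AGP23]{AGP} O.~Arizmendi, J.~Garza-Vargas and D.~Perales. Finite free cumulants: multiplicative convolutions, genus expansion and infinitesimal distributions. \emph{Trans. Amer. Math. Soc.} 376 (2023), 4383--4420.

\bibitem[AP18]{AP} O.~Arizmendi and D.~Perales. Cumulants for finite free convolution. \emph{J. Combin. Theory Ser. A} 155 (2018), 244--266.

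\bibitem[APV25]{APV} O.~Arizmendi, D.~Perales and J.~Vazquez-Becerra. Finite free convolution: infinitesimal distributions. Preprint, 2025.

\bibitem[BMS17]{BMS} S.~T. Belinschi, T.~Mai and R.~Speicher. Analytic subordination theory of operator-valued free additive convolution and the solution of a general random matrix problem. \emph{J. Reine Angew. Math.} 732 (2017), 21--53.

\bibitem[Bia98]{Bia} P.~Biane. Processes with free increments. \emph{Math. Z.} 227 (1998), 143--174.

\bibitem[BC19]{BC} C.~Bordenave and B.~Collins. Eigenvalues of random lifts and polynomials of random permutation matrices. \emph{Ann. of Math.} 190 (2019), 811--875.

\bibitem[Bro86]{Bro} L.~G. Brown. Lidskii's theorem in the type II case. In \emph{Geometric methods in operator algebras (Kyoto, 1983)}, Pitman Res. Notes Math. Ser. 123, 1986, 1--35.

\bibitem[Cam22]{Cam} J.~Campbell. Commutators in finite free probability, I. Preprint, 2022.

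\bibitem[CMP25]{CMP} J.~Campbell, R.~Morales and D.~Perales. Even hypergeometric polynomials and finite free commutators. Preprint, 2025.

\bibitem[Col05]{Col} B.~Collins. Product of random projections, Jacobi ensembles and universality problems arising from free probability. \emph{Probab. Theory Related Fields} 133 (2005), 315--344.

\bibitem[CM14]{CM} B.~Collins and C.~Male. The strong asymptotic freeness of Haar and deterministic matrices. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 47 (2014), 147--163.

\bibitem[Fuj25]{Fuj} K.~Fujie. Regularity and convergence properties of finite free convolutions. arXiv:2505.15575, 2025.

\bibitem[FK07]{FK} Y.~V. Fyodorov and B.~A. Khoruzhenko. On absolute moments of characteristic polynomials of a certain class of complex random matrices. \emph{Comm. Math. Phys.} 273 (2007), 561--599.

\bibitem[Haa97]{Haa} U.~Haagerup. On Voiculescu's $R$- and $S$-transforms for free non-commuting random variables. In \emph{Free probability theory}, Fields Inst. Commun. 12, 1997, 127--148.

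\bibitem[HL00]{HL} U.~Haagerup and F.~Larsen. Brown's spectral distribution measure for $R$-diagonal elements in finite von Neumann algebras. \emph{J. Funct. Anal.} 176 (2000), 331--367.

\bibitem[How95]{How} R.~Howe. Perspectives on invariant theory: Schur duality, multiplicity-free actions and beyond. In \emph{The Schur lectures (1992)}, Israel Math. Conf. Proc. 8, 1995, 1--182.

\bibitem[JKM25]{JKM} J.~Jalowy, Z.~Kabluchko and A.~Marynych. Zeros and exponential profiles of polynomials I: limit distributions, finite free convolutions and repeated differentiation. arXiv:2504.11593, 2025.

\bibitem[JRR26]{JRR} M.~T. Jury, L.~J. van Rensburg and G.~Roman. Free versions of the strong Szeg\H{o} limit theorem. arXiv:2607.25980, 2026.

\bibitem[Leh01]{Leh} F.~Lehner. On the computation of spectra in free probability. \emph{J. Funct. Anal.} 183 (2001), 451--471.

\bibitem[Mar21]{Mar} A.~W. Marcus. Polynomial convolutions and (finite) free probability. arXiv:2108.07054, 2021.

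\bibitem[MSS22]{MSS} A.~W. Marcus, D.~A. Spielman and N.~Srivastava. Finite free convolutions of polynomials. \emph{Probab. Theory Related Fields} 182 (2022), 807--848.

\bibitem[MS17]{MS} J.~A. Mingo and R.~Speicher. \emph{Free probability and random matrices}. Fields Institute Monographs 35, Springer, 2017.

\bibitem[Mir21]{Mir} B.~Mirabelli. \emph{Hermitian, non-Hermitian and multivariate finite free probability}. PhD thesis, Princeton University, 2021.

\bibitem[Pis16]{Pis} G.~Pisier. Strong convergence for reduced free products. \emph{Infin. Dimens. Anal. Quantum Probab. Relat. Top.} 19 (2016), 1650008.

\bibitem[Sko15]{Sko} P.~Skoufranis. On a notion of exactness for reduced free products of $C^*$-algebras. \emph{J. Reine Angew. Math.} 700 (2015), 129--153.

\bibitem[Voi91]{Voi} D.~Voiculescu. Limit laws for random matrices and free products. \emph{Invent. Math.} 104 (1991), 201--220.

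\bibitem[Zir96]{Zir} M.~R. Zirnbauer. Supersymmetry for systems with unitary disorder: circular ensembles. \emph{J. Phys. A} 29 (1996), 7113--7136.

\end{thebibliography}

\end{document}
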